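# The Computational Price of Singly-labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeling budget can buy one noisy label for many examples or several labels for fewer. We show that the right choice depends on computation, and we determine the trade-off for Gaussian halfspaces in dimension $d$. Suppose that a fraction $\gamma$ of the workers are always right and the rest guess. Each worker labels $k$ examples, and an average label shares its example with $\rho$ others. With unlimited time, reaching error $\varepsilon$ takes $\tilde\Theta(d/(\gamma\varepsilon))$ labels, and single labels achieve this. For efficient learners and $\mathrm{polylog}(d)\le k\le\sqrt d/\mathrm{polylog}(d)$, the budget is

$$\tilde\Theta\Big(\frac{d}{\gamma\varepsilon}+\frac{d}{\gamma^2k(1+k\rho)}\Big).$$

The upper bound is a polynomial-time algorithm. The lower bound holds for every non-adaptive assignment and every low-degree polynomial predictor. Labeling once is therefore optimal when $\gamma\gtrsim\varepsilon/k$ and polynomially wasteful well below this threshold, although sharing a vanishing fraction of the examples removes the loss. For single labels we also determine the budget for every skill distribution in which at least half of the workers guess, and show that iterated model bootstrapping attains it. Finally, under the learning parity with noise assumption, second labels can separate polynomial from superpolynomial time even when 99% of the workers are perfect.

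## 1 Introduction

Khetan, Lipton and Anandkumar (2018) asked how to learn from workers of unknown quality and how to divide a budget among them. Their algorithm, Model Bootstrapped EM (MBEM), trains a model, grades each worker against it, and retrains. Since the grading needs no second opinion, they recommended labeling each example once. Their analysis compares upper bounds and supports this advice when workers are at least 82.5% accurate. Their experiments support it for much worse crowds. This leaves open whether there is a real threshold on worker quality, and whether bootstrapping is the best use of single labels.

Both questions turn on how a bootstrap gets started. The first model must be trained before any worker has been graded. If only a fraction $\gamma$ of the workers are reliable, the guarantee for MBEM requires order $d/\gamma^2$ labels, although $d/\gamma$ labels already include $d$ reliable ones. Agreement between workers needs no model, so redundancy offers another way to start.

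**We show** that the starting cost is computational, and we determine it up to logarithmic factors. The table gives the budgets for constant error.

| Design and learner | Labels | $\gamma=d^{-1/2},\ k=d^{1/4}$ |
|---|---|---|
| Single labels, guarantee for MBEM | $d/\gamma^2$ | $d^{2}$ |
| Single labels, unlimited time | $d/\gamma$ | $d^{3/2}$ |
| Single labels, efficient | $d/\gamma+d/(\gamma^2k)$ | $d^{7/4}$ |
| At most two labels per example, efficient | $d/\gamma+d/(\gamma^2k^2)$ | $d^{3/2}$ |
| Best design, efficient | $d/\gamma$ | $d^{3/2}$ |

The last four rows are tight. In the efficient rows, the terms in $\gamma^{-2}$ are necessary for low-degree polynomial predictors. This is a standard form of evidence for hardness, and it is not a proof against all polynomial-time algorithms. Our separation for parities covers all such algorithms, under a cryptographic assumption.

The main difficulty is to prove one lower bound for all assignments. When two reliable workers overlap, they can identify each other, so the learner does obtain clean labels. We reveal the reliable workers hidden among random decoys, chosen so that the overlap graph breaks into independent pieces. We then give away the labels of every piece that contains two reliable workers. The resulting posterior has dependent coordinates, but it satisfies a Poincaré inequality, which is enough to control its cumulants.

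## 2 Related Work

Sheng et al. (2008) and Lin et al. (2014) found that the benefit of relabeling depends on the noise and on the learning method. Dorner and Hardt (2024) proved that single labels beat majority votes for comparing two classifiers on a large budget. These works do not give computational lower bounds.

Label aggregation uses the model of Dawid and Skene (1979) without features. Karger et al. (2014) gave order-optimal budgets, and Schmidt and Zdeborová (2018) identified regimes where message passing is suboptimal. Awasthi et al. (2017) learn efficiently from a crowd by relabeling adaptively. Our assignments are fixed in advance.

The closest algorithmic work concerns regression from batches, most of which are unreliable (Das et al., 2023; Diakonikolas et al., 2025). It allows adversarial batches, which we do not. It does not consider examples shared between batches or give matching bounds on the number of samples. The hardness evidence of Diakonikolas et al. concerns batches smaller than $\log(1/\gamma)$, whereas our gap occurs for polynomially large batches. Golowich et al. (2024) study parities with weakly dependent noise within a batch.

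We borrow several tools. Grading workers with a model comes from Khetan et al. (2018), who build on Branson et al. (2017). Iterating a nonlinear score resembles the hidden-clique algorithm of Deshpande and Montanari (2015). The bound on low-degree correlation by cumulants is due to Schramm and Wein (2022), and we use a block version of their argument. Applying a Poincaré inequality repeatedly to Appell polynomials is also a known device; for recent uses of these polynomials, see Balasubramanian and Kasiviswanathan (2026) and Li and Zadik (2026).

## 3 Problem Formulation

Examples $X_i\sim\mathcal N(0,I_d)$ are independent and have true labels $Y_i=\operatorname{sign}\langle w,X_i\rangle$, where $w$ is an unknown unit vector. A vector at angle $\vartheta$ from $w$ has classification error $\vartheta/\pi$.

Each worker $a\in[m]$ has an unobserved skill $\theta_a\in[0,1]$, drawn independently from a distribution $\mu$ with mean $\bar\theta>0$. Her label $Z_{ai}$ equals $Y_i$ with probability $(1+\theta_a)/2$, independently across labels. A *hammer* has skill 1 and a *spammer* has skill 0. In the *hammer–spammer crowd*, a worker is a hammer with probability $\gamma$ and a spammer otherwise.

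A *design* gives each worker a set $A_a$ of $k$ example indices before any data are seen. The budget is $N=mk$. If example $i$ receives $r_i$ labels, the *overlap* of the design is

$$\rho=\frac1N\sum_i r_i(r_i-1).$$

Single labeling has $\rho=0$, and uniform redundancy $r$ has $\rho=r-1$.

Let $(X_0,Y_0)$ be a test example. A *degree-$D$ predictor* is a real polynomial $g$ of degree at most $D$ in the labels $Z_{ai}$. Its coefficients may be arbitrary functions of $X_0$, of all the examples, and of any further unlabeled data. Put

$$L=\lceil 2(D+1)\log_2 d\rceil .$$

We say that $g$ *fails* if $\mathbb E(g-Y_0)^2\ge 1-C/L$ for uniformly random $w$. The constant predictor $0$ has squared error 1.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line, $d$ is sufficiently large, and $\varepsilon<1/2$. The notation $\tilde\Theta$ hides powers of $\log d$ and assumes that $1/\gamma$ and $1/\varepsilon$ are polynomial in $d$.

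## 4 Algorithms

For a worker $a$, let $T_a$ and $T_a'$ be the averages of $\sqrt{\pi/2}\,Z_{ai}X_i$ over two disjoint sets of $\lfloor k/2\rfloor$ of her examples. Given $\theta_a$, they are independent with mean $\theta_aw$. We use $T_a$ to grade the worker and $T_a'$ to train.

### 4.1 Bootstrapping from single labels

**Algorithm 1.** Let $R=\lceil\log_2k\rceil$ and $h=C_0\sqrt{(\log N)/k}$, for a large constant $C_0$. Form $2R+1$ groups of $M=\lfloor m/(2R+1)\rfloor$ workers.

1. Let $v_0$ be the direction of $\sum T_a'$ over one group.
2. For $t=1,\dots,R$, take two unused groups and compute the scores $s_a=\langle v_{t-1},T_a\rangle$. Let $\beta$ be the mean score of the first group. In the second, set $\psi_a=\beta+s_a\mathbb I[s_a\ge h]$, and let $v_t$ be the direction of $\sum\psi_aT_a'$.
3. Return $v_R$.

The performance is governed by

$$I(\tau)=\bar\theta^2+\mathbb E\big[\theta^2\,\mathbb I[\theta>\tau]\big],\qquad B=\inf_{0\le\tau\le1}(1+k\tau^2)\,I(\tau).$$

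Informally, a model whose squared correlation with $w$ is $1/(1+k\tau^2)$ can recognize the workers with skill above $\tau$. Retraining then gives squared correlation about $NI(\tau)/d$. Progress at every scale requires $N\gtrsim d/B$. For the hammer–spammer crowd, $B=\min\{\gamma+\gamma^2,(1+k)\gamma^2\}$.

### 4.2 Starting from shared examples

For the hammer–spammer crowd with known $\gamma\le1/2$, set

$$p=\lceil\log_2(1/\gamma)\rceil,\qquad \ell=6p^2,\qquad b=\min\{\lfloor1/\gamma\rfloor,\ 1+\lfloor k\rho/\ell\rfloor\}.$$

We use three groups of workers, of sizes $M,M',M''$ chosen in Appendix C. The first group is divided into *panels* of $b$ workers, and any two members of a panel share $\ell$ examples. We can give the whole panel the same $\ell$ examples. Alternatively, if $\rho\le1/2$, we can give each pair its own. All other examples are labeled once. Both designs have overlap at most $(b-1)\ell/k\le\rho$.

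**Algorithm 2.**

1. *Seed.* In the first group, let $e_a$ count the panel members who agree with $a$ on all the examples they share with her. If $b=1$, set $e_a=1$. Compute $T_a$ from unshared examples and put
$$v=\frac{1}{M\,\mathbb E[e_a\theta_a]}\sum_a e_aT_a .$$
2. *Amplify.* Over the second group, compute $\hat w=\frac1{\gamma M'}\sum_a\langle v,T_a\rangle^p\,T_a'$.
3. *Clean.* In the third group, keep the workers who agree with $\hat w$ on at least $2k/3$ examples. Use linear programming to return a halfspace consistent with their labels.

### 4.3 Performance Guarantees

**Theorem 4.1 (single labels).** *Suppose every example is labeled once.*

*(a) Let $2\le k\le\sqrt d$ and $N\ge Cd\log^3N/(\varepsilon^2B)$. For every $\mu$, Algorithm 1 has error at most $\varepsilon$ with probability at least $0.9$. It does not need to know $\mu$.*

*(b) If $\mu(\{0\})\ge1/2$, $k^2\le d/L^9$ and $N\le d/(L^9B)$, every degree-$D$ predictor fails.*

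**Theorem 4.2 (all designs).** *Consider the hammer–spammer crowd with $\gamma\le1/2$, and let $\rho\ge0$.*

*(a) Let $C\log^3(d/(\gamma\varepsilon))\le k\le\sqrt d$. Algorithm 2 runs in polynomial time, has error at most $\varepsilon$ with probability at least $0.9$, and uses*

$$N\le C\,\frac{d\log(1/\varepsilon)}{\gamma\varepsilon}+Cp^{12}\Big(\frac d\gamma+\frac{d}{\gamma^2k(1+k\rho)}\Big)$$

*labels. Its first two steps give a predictor of degree $O(p^3)$ with squared error at most $1/2$.*

*(b) If $k^2\le d/L^9$ and*

$$N\le\frac{d}{L^9\gamma^2k(1+k\rho)},$$

*then under every design with overlap at most $\rho$, every degree-$D$ predictor fails.*

The last sentence of (a) shows that the threshold in (b) is attained by low-degree predictors, up to logarithms. The separation between designs is therefore unconditional within that class. Part (b) also allows $D$ to be a small power of $d$, at the cost of a small power of $d$ in its conditions.

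The following elementary result supplies the statistical benchmark.

**Proposition 4.3.** *Under the assumptions of Theorem 4.2(a), let $\varepsilon\le1/100$. With unlimited time, $Cd\log(1/(\gamma\varepsilon))/(\gamma\varepsilon)$ single labels suffice for error $\varepsilon$ with probability $0.9$. Every design and every learner needs at least $cd/(\gamma\varepsilon)$ labels.*

Together these results give the formula in the abstract. Up to logarithms, single labeling is optimal for efficient learners exactly when $\gamma\gtrsim\varepsilon/k$. Well below this threshold, the overlap needed to recover the statistical optimum is $\rho\approx\varepsilon/(\gamma k^2)$. When each panel has common examples, at most a $6p^2/k$ fraction of the labels fall on shared examples. The average number of labels per example is then $1+O(p^2/k)$.

For other classes, no fixed level of worker quality makes single labeling safe. Learning parity with noise (LPN) at rate $\eta$ asks for $s\in\mathbb F_2^d$, given polynomially many pairs $(x,\langle s,x\rangle+\xi)$ with $x$ uniform and $\xi\sim\mathrm{Bernoulli}(\eta)$. It is conjectured to be hard for $\eta=\Theta(d^{-1/2})$ (cf. Alekhnovich, 2003).

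**Theorem 4.4 (parities).** *Fix $\gamma\in(0,1)$ and let $k=\lceil\sqrt d\rceil$. Consider learning a parity on uniform examples from the hammer–spammer crowd.*

*(a) A polynomial-time learner that reaches error $1/5$ with probability $0.9$ from single labels yields a polynomial-time algorithm for LPN at a rate $\Theta(d^{-1/2})$.*

*(b) If an $O(\log d/\sqrt d)$ fraction of the examples receive a second label, the parity can be recovered in polynomial time from $O(d/\gamma^2)$ labels, with probability $1-o(1)$.*

## 5 Conclusion

In the halfspace model, redundancy has at most logarithmic statistical value but can have polynomial computational value. Iterated bootstrapping matches the low-degree limit for single labels. When reliable workers are rare, a few shared examples start the bootstrap far more cheaply than single labels can. It remains open to find the trade-off in $\rho$ for general skill distributions and confusion matrices, and to derive the halfspace lower bounds from a standard hardness assumption.

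# Appendix

## A Proof of the Lower Bounds

We state two lemmas, deduce both lower bounds, and then prove the lemmas. Tensors carry the Euclidean norm. We write $F\preceq G$ for coefficientwise domination of power series. For a Gaussian example $X$,

$$\mathbb E\big[\operatorname{sign}\langle w,X\rangle\operatorname{sign}\langle w',X\rangle\big]=\varphi(\langle w,w'\rangle),\qquad \varphi(u)=\tfrac2\pi\arcsin u .$$

The series $\varphi$ has nonnegative coefficients, and $|\varphi(u)|\le|u|$ on $[-1,1]$.

Suppose we reveal the true labels of $s$ examples, chosen independently of $w$. The posterior $\nu$ of $w$ is then uniform on the intersection of the sphere with an open convex cone. Put $q=\|\mathbb E_\nu w\|^2$ and $\sigma^2=1/(d-2)$, and let $\kappa_j$ be the $j$-th cumulant tensor of $\nu$.

**Lemma A.1.** *We have $\mathbb Eq\le2\,\mathbb Es/d$. Moreover, every such $\nu$ satisfies*

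$$\operatorname{Var}_\nu F\le\sigma^2\,\mathbb E_\nu\|\nabla F\|^2\ \text{ for smooth }F,\qquad \|\kappa_{j+1}\|\le j!\,\sigma^j\ \text{ for }j\ge1 .$$

For a vector $V$ of signs, let $\chi(V)$ list the products of all nonempty subsets of its entries.

**Lemma A.2.** *Let $w\sim\nu$, and let $\mathbf X$ be a collection of Gaussian examples, independent of $w$, that includes $X_0$. Given $(w,\mathbf X)$, let $V_1,V_2,\dots$ be finitely many independent sign vectors, called blocks. Assume that their laws depend on $\mathbf X$ through disjoint sets of examples, none containing $X_0$. Assume that the law of $V_j$ is always at least $\alpha_j>0$ times the uniform law. Put*

$$\Phi_j(w)=\alpha_j^{-1}\,\mathbb E[\chi(V_j)\mid w,\mathbf X].$$

*Suppose that $\mathbb E_{\mathbf X}\langle\Phi_j(w),\Phi_j(w')\rangle=K_j(\langle w,w'\rangle)$, where $K_j\succeq0$, and that for some $\lambda\ge1$,*

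$$\sum_jK_j\preceq\Lambda e^{\lambda\varphi},\qquad\lambda q\le L^{-3},\qquad\max\{1,\Lambda\}\,\lambda^2\le d/L^8. \tag{1}$$

*If $g$ is a sum of terms that each depend on $\mathbf X$ and on at most $D$ blocks, then $\mathbb E(g-Y_0)^2\ge1-C/L$.*

In both applications we condition on side information, which includes every label outside the blocks. A degree-$D$ predictor then has the form required by Lemma A.2. Since squared error is nonnegative, it suffices to show that (1) holds with probability $1-C/L$. In both cases $\lambda\le2k$, so $\lambda^2\le d/L^8$ is automatic.

### A.1 Proof of Theorem 4.1(b)

Choose $\tau$ such that $\lambda=1+k\tau^2$ satisfies $\lambda I(\tau)\le2B$. Reveal all skills that exceed $\tau$, and treat three kinds of workers separately.

*Skill above $\max\{\tau,1/2\}$.* Reveal the examples, their true labels, and the worker's labels. The expected number of these examples is at most $4NI(\tau)$.

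*Skill in $(\tau,1/2]$.* Make each label a block, with $\alpha=1/2$. Its kernel is $4\theta_a^2\varphi\preceq(4\theta_a^2/\lambda)e^{\lambda\varphi}$.

*Skill at most $\tau$.* Make the worker's $k$ labels one block. She is a spammer with conditional probability at least $1/2$, so we may take $\alpha=1/2$. The entries of $\Phi$ are $2m_{|S|}\prod_{i\in S}Y_i$ for nonempty $S\subseteq A_a$, where $m_j=\mathbb E[\theta^j\mid\theta\le\tau]\le\bar\theta\tau^{j-1}$. The kernel is

$$4\sum_{j\ge1}\binom kjm_j^2\varphi^j\ \preceq\ 4k\bar\theta^2\sum_{j\ge1}\frac{(k\tau^2)^{j-1}\varphi^j}{j!}\ \preceq\ \frac{4k\bar\theta^2}{\lambda}e^{\lambda\varphi}.$$

Summing over blocks gives $\mathbb E\Lambda\le4NI(\tau)/\lambda$. With Lemma A.1,

$$\mathbb E[\lambda^2\Lambda]\le8NB\le8d/L^9,\qquad\mathbb E[\lambda q]\le16NB/d\le16/L^9 .$$

Markov's inequality gives (1) with probability $1-C/L$. ∎

### A.2 Proof of Theorem 4.2(b)

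Join two workers if they share an example, and let $\Delta_a$ be one plus the degree of $a$. The degrees sum to at most $N\rho$. Hence $W=\gamma^2\sum_a\Delta_a$ satisfies

$$k^2W\le N\gamma^2k(1+k\rho)\le d/L^9. \tag{2}$$

Call $a$ *heavy* if $\gamma\Delta_a>1$, and *light* otherwise. Mark every hammer. Mark each light spammer $a$ independently with probability $1/(2\Delta_a)$, and call the marked spammers *decoys*. A connected component of the marked workers is *exposed* if it contains a heavy worker or at least two hammers.

Reveal the marked set, which components are exposed, the hammers in those components, and the examples of those hammers. Also reveal all labels given by workers outside the unexposed components. The revealed labels of spammers are independent noise, so the posterior has the form $\nu$.

*Few true labels are revealed.* The expected number of heavy hammers is at most $\sum_{a\text{ heavy}}\gamma\le W$. Any other exposed hammer $a$ is joined to another hammer by a simple path whose $j\ge0$ interior vertices $a_1,\dots,a_j$ are decoys. A given path has this form with probability at most $\gamma^2\prod_i(2\Delta_{a_i})^{-1}$. Summing over the vertices of the path, starting from its far end, gives at most $\gamma^2\Delta_a2^{-j}$. Summing over $a$ and $j$ gives $2W$. Thus $\mathbb Es\le3kW$, and Lemma A.1 and (2) give $\mathbb E[kq]\le6/L^9$.

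*The unexposed components are blocks.* Given the marked set, the light marked workers are hammers independently, with odds

$$o_a=\frac{2\gamma\Delta_a}{1-\gamma}\le4\gamma\Delta_a .$$

Exposure is decided separately in each component, so the unexposed components remain independent. Such a component contains no hammer with probability $\alpha=1/(1+\sum o_a)$, where the sum is over its members. It contains exactly the hammer $a$ with probability $\alpha o_a$. Its examples are disjoint from those of every other marked component.

Take all the labels of an unexposed component as one block. The nonzero entries of $\Phi$ are $o_a\prod_{i\in S}Y_i$, for a member $a$ and a nonempty $S\subseteq A_a$. The kernel is therefore

$$\sum_ao_a^2\big((1+\varphi)^k-1\big)\preceq\sum_ao_a^2\,e^{k\varphi}.$$

We take $\lambda=k$, and let $\Lambda$ be the sum of $o_a^2$ over all light marked workers. A light worker is marked with probability at most $3/(2\Delta_a)$, so $\mathbb E\Lambda\le24W$. By (2), $\mathbb E[k^2\Lambda]\le24d/L^9$. Markov's inequality gives (1) with probability $1-C/L$. ∎

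### A.3 Proof of Lemma A.1

Let $\omega$ be the measure of the cone under the uniform law on the sphere. If $q>0$, let $u$ be the direction of $\mathbb E_\nu w$. Jensen's inequality and the sub-Gaussian bound for the sphere give

$$e^{\xi\sqrt q}\le\mathbb E_\nu e^{\xi\langle u,w\rangle}\le e^{\xi^2/(2d)}/\omega .$$

Taking $\xi=d\sqrt q$ yields $q\le(2/d)\log(1/\omega)$. Given the $s$ examples, the mean of $\log(1/\omega)$ is the entropy of their labels, which is at most $s\log2$.

Next, let $G$ be a standard Gaussian conditioned on the cone. Then $G/\|G\|\sim\nu$ is independent of $\|G\|$, and $\mathbb E\|G\|^{-2}=\sigma^2$. A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}H\le\mathbb E\|\nabla H\|^2$ (Brascamp and Lieb, 1976). Applying this to $H(x)=F(x/\|x\|)$ gives the Poincaré inequality.

Finally, define the symmetric Appell tensors $P_j$ by

$$\frac{e^{\langle\xi,x\rangle}}{\mathbb E_\nu e^{\langle\xi,w\rangle}}=\sum_{j\ge0}\frac{\langle P_j(x),\xi^{\otimes j}\rangle}{j!}.$$

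For a symmetric tensor $U$, let $U_i$ be its slice with first index $i$. Comparing coefficients shows that, for $j\ge1$,

$$\mathbb E_\nu P_j=0,\qquad\partial_i\langle U,P_j\rangle=j\langle U_i,P_{j-1}\rangle,\qquad\mathbb E_\nu[w_iP_j(w)]=(\kappa_{j+1})_i .$$

The first two identities and $j$ applications of the Poincaré inequality give $\mathbb E_\nu\langle U,P_j\rangle^2\le(j!\,\sigma^j)^2\|U\|^2$. The third identity and Cauchy–Schwarz then give $\|(\kappa_{j+1})_i\|^2\le(j!\,\sigma^j)^2\,\mathbb E_\nu w_i^2$. Sum over $i$. ∎

### A.4 Proof of Lemma A.2

**Step 1: reduction to cumulants.** Fix $\mathbf X$. Draw independent uniform sign vectors $U_j$. Generate $V_j$ by copying $U_j$ with probability $\alpha_j$, and otherwise drawing from the residual law given $w$. Then

$$\mathbb E[\chi(V_j)/\alpha_j\mid U,w]=\chi(U_j)+\Phi_j(w).$$

For a set $G$ of blocks, write $\Phi_G=\bigotimes_{j\in G}\Phi_j$ and $\chi_G(U)=\bigotimes_{j\in G}\chi(U_j)$. Let $\kappa_G$ be the joint cumulant tensor of $Y_0$ and $(\Phi_j)_{j\in G}$ under $\nu$. We can expand

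$$g=\sum_{|G|\le D}\Big\langle g_G,\bigotimes_{j\in G}\chi(V_j)/\alpha_j\Big\rangle,\qquad\text{and we set}\qquad f=\sum_{|G|\le D}\langle\kappa_G,\chi_G(U)\rangle .$$

The entries of the tensors $\chi_G(U)$ are orthonormal, and $U$ is independent of $w$. The moment–cumulant relation therefore gives

$$\mathbb E[gf]=\sum_G\Big\langle g_G,\sum_{G'\subseteq G}\kappa_{G'}\otimes\mathbb E\Phi_{G\setminus G'}\Big\rangle=\sum_G\langle g_G,\mathbb E[Y_0\Phi_G]\rangle=\mathbb E[gY_0].$$

Hence $\mathbb E(g-Y_0)^2=1+\mathbb E(g-f)^2-\mathbb Ef^2\ge1-\sum_{|G|\le D}\|\kappa_G\|^2$. It remains to bound the mean of this sum over $\mathbf X$ by $C/L$.

**Step 2: averaging over the examples.** Let $Q=\langle w,w'\rangle$ for independent $w,w'\sim\nu$. The product measure has Poincaré constant $\sigma^2$, the gradient of $Q$ has norm at most $\sqrt2$, and $\mathbb EQ=q$. The empty set thus contributes

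$$\mathbb E\varphi(Q)\le q+\sqrt2\,\sigma\le C/L .$$

Now let $G=\{j_1,\dots,j_t\}$ with $t\ge1$. A cumulant is a signed sum of tensor products of moments. Its squared norm is therefore a signed sum of expected products of inner products, evaluated at independent copies of $w$. The $t+1$ arguments use disjoint examples, so averaging over $\mathbf X$ replaces each inner product by its kernel. Expanding the kernels and using $\langle w,w'\rangle^n=\langle w^{\otimes n},w'^{\otimes n}\rangle$ gives

$$\mathbb E_{\mathbf X}\|\kappa_G\|^2=\sum_{n_0,\dots,n_t\ge1}\varphi_{n_0}\prod_{i=1}^tK_{j_i,n_i}\ \big\|\kappa(w^{\otimes n_0},\dots,w^{\otimes n_t})\big\|^2 .$$

Here $\varphi_n$ and $K_{j,n}$ are the coefficients of $u^n$. Terms with some $n_i=0$ vanish because one argument of the cumulant is constant.

Let $\Gamma_J$ be the largest of these squared norms with $\sum_in_i=J$. Let $b_J$ be the coefficient of $u^J$ in $e^{(t+1)\lambda\varphi(u)}$. Since $\varphi\preceq e^{\lambda\varphi}$, condition (1) implies

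$$\sum_{|G|=t}\mathbb E_{\mathbf X}\|\kappa_G\|^2\le\frac{\Lambda^t}{t!}\sum_{J>t}b_J\Gamma_J. \tag{3}$$

Since $t+1\le L$, we have $\sum_Jb_Ju^J\le e^{\lambda Lu}$ on $[0,1]$. In particular $b_J\le3(\lambda L)^J$.

**Step 3: terms with $J\le L$.** We use the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of $t+1$ products as a sum over the partitions of the $J$ factors that connect all $t+1$ products. Each partition contributes the product of the cumulants of its parts.

Suppose a partition has $s$ singletons, and put $x=\sum_{\text{parts }S}(|S|-1)$. Connectedness gives $x\ge t$, and clearly $J\le s+2x$. By Lemma A.1, the contribution of this partition has norm at most $q^{s/2}\sigma^x\prod_S(|S|-1)!$. The sum of $\prod_S(|S|-1)!$ over all partitions is $J!\le L^J$.

Set $y=\lambda^2L^6\sigma^2$. By (1), both $y$ and $\Lambda y$ are at most $2/L^2$. Therefore

$$b_J\Gamma_J\le3(\lambda L^3)^J\max q^s\sigma^{2x}\le3\max\,(\lambda L^3q)^s\,y^x\le3y^t, \tag{4}$$

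where the maxima run over connecting partitions.

**Step 4: terms with $J>L$.** For $i\le J$ we have $\|\mathbb Ew^{\otimes i}\|^2=\mathbb EQ^i\le(\mathbb E|Q|^J)^{i/J}$. The absolute coefficients in the moment expansion of a cumulant with $t+1$ arguments sum to at most $(t+1)^{t+1}$. Hence

$$\Gamma_J\le(t+1)^{2(t+1)}\,\mathbb E|Q|^J .$$

For $u\in[0,1]$,

$$\sum_{J>L}b_Ju^J\le2^{-L}e^{4\lambda Lu}.$$

For $u\le1/2$, this follows by comparing the series with its value at $2u$. For $u>1/2$, it follows from the bound $e^{\lambda L}$.

Under a Poincaré inequality with constant $\sigma^2$, a function with $\|\nabla F\|\le1$ satisfies $\mathbb Ee^{\xi(F-\mathbb EF)}\le3$ for $|\xi|\le1/\sigma$ (Bobkov and Ledoux, 1997). By (1), $4\sqrt2\,\lambda L\sigma\le1$ and $4\lambda Lq\le4/L^2$. So $\mathbb Ee^{4\lambda L|Q|}\le C$. Using $\Lambda\le d$, $(t+1)^2\le d$ and $2^{-L}\le d^{-2(D+1)}$, we obtain

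$$\Lambda^t\sum_{J>L}b_J\Gamma_J\le C/d. \tag{5}$$

By (3)–(5), the nonempty sets contribute at most

$$\sum_{t\ge1}\frac{3L(\Lambda y)^t+C/d}{t!}\le\frac CL .\qquad∎$$

## B Proof of Theorem 4.1(a)

We write $v_\perp$ for the component of $v$ orthogonal to $w$. Here and in Appendix C we use two immediate facts about $T_a$, given $\theta_a$. Every unit projection of $T_a-\theta_aw$ is sub-Gaussian with variance proxy $C/k$. Also, $(T_a)_\perp$ is a centered Gaussian vector.

Put $H=MkB/(d\log N)$. The hypothesis makes $H\varepsilon^2/\log N$ as large a constant as we wish.

*One weighted average.* Condition on the earlier groups. The weights $\psi_a$ are then identically distributed across workers, and $\psi_a$ is independent of $T_a'$ given $\theta_a$. Suppose $\mathbb E\theta\psi>0$, and put

$$\eta=\frac{(\mathbb E\theta\psi)^2}{\mathbb E\psi^2},\qquad\tilde v=\frac{\sum_a\psi_aT_a'}{M\,\mathbb E\theta\psi}.$$

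Independence across workers gives $\mathbb E(\langle\tilde v,w\rangle-1)^2\le C/(M\eta)$ and $\mathbb E\|\tilde v_\perp\|^2\le Cd/(Mk\eta)$. Suppose that

$$Mk\eta/d\ge cHq\quad\text{for some }q\in[1/k,1/2]. \tag{6}$$

Then $M\eta\ge cH$, because $k^2\le d$. Except with probability $C/(H\varepsilon^2)$, we get $\langle\tilde v,w\rangle\ge1/2$ and $\|\tilde v_\perp\|^2\le\varepsilon^2/(4q)$. The angle $\vartheta$ between $\tilde v$ and $w$ is then acute, and

$$\tan^2\vartheta\le\varepsilon^2/q,\qquad\cos^2\vartheta\ge\frac{4q}{1+4q}\ge\min\{2q,1/2\}. \tag{7}$$

*Initialization.* Here $\psi=1$ and $\eta=\bar\theta^2=I(1)\ge B/(2k)$. So (6) holds with $q=1/k$. In particular $M\bar\theta^2\ge cH\ge1$.

*One round.* Suppose $x=\langle v_{t-1},w\rangle\ge\sqrt q$, with $q\in[1/k,1/2]$. We verify (6) for this $q$.

The mean score $\beta$ has expectation $\bar\theta x$ and variance at most $Cx^2/M$. Except with probability $C/H$, it lies in $[\bar\theta x/2,\,2\bar\theta x]$. Condition on such a $\beta$, and note that $\beta^2\ge1/(4N)$.

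For a worker of the second group with score $s$, let $\mathcal E$ be the event $|s-\theta x|\le h/2$. For large $C_0$ we have $\mathbb P(\mathcal E^c\mid\theta)\le N^{-4}$. Cauchy–Schwarz then gives $\mathbb E[s^2;\mathcal E^c]\le CN^{-2}\le\beta^2$.

Let $\Psi=\mathbb E[s^2;\,s\ge h,\,\mathcal E]$. When $s\ge h$ and $\mathcal E$ holds, $\theta x\ge s/2$. Therefore

$$\mathbb E\theta\psi\ge\frac{\beta^2+\Psi}{2x},\qquad\mathbb E\psi^2\le4(\beta^2+\Psi).$$

When $\theta x>2h$ and $\mathcal E$ holds, $s\ge\max\{h,\theta x/2\}$. Thus $\Psi\ge(x^2/8)\,\mathbb E[\theta^2;\theta>2h/x]$. With $\tau=\min\{1,2h/x\}$,

$$\eta\ge\frac{\beta^2+\Psi}{16x^2}\ge\frac{I(\tau)}{128}\ge\frac{B}{128(1+k\tau^2)}\ge\frac{cBq}{\log N}.$$

This proves (6).

By (7) and induction, $\langle v_t,w\rangle\ge\min\{2^t/k,1/2\}^{1/2}$. The last round therefore starts from $q=1/2$, and (7) gives error at most $\sqrt2\,\varepsilon/\pi\le\varepsilon$. The total failure probability is at most $C(R+1)/(H\varepsilon^2)\le0.1$. ∎

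## C Proofs of Theorem 4.2(a) and Proposition 4.3

We use the bound of Blumer et al. (1989). Given $n\ge\max\{d,8/\varepsilon\}$ clean examples, the probability that some consistent halfspace has error above $\varepsilon$ is at most

$$2(2en/d)^d\,2^{-\varepsilon n/2}. \tag{8}$$

### C.1 Proof of Theorem 4.2(a)

Let $\zeta$ be a small constant. The hypothesis lets us assume $k\ge p^3/\zeta^2$ and $k\ge2\ell$. Every panel member then has at least $k/2$ unshared examples.

**Seed.** Let $M$ be the least multiple of $b$ for which

$$n_*:=Mb\gamma^2\ge p^{10}d/(\zeta^2k^2).$$

Since $b\gamma\le1$ and $k^2\le d$, rounding at most doubles $M$. Given the skills, $T_a$ is independent of $e_a$, so $\mathbb Ev=w$.

Suppose first that $b\ge2$, so that $\mathbb E[e_a\theta_a]\ge b\gamma^2/2$. Let $E$ be the sum of $e_a$ over one panel. Two workers who are not both hammers agree with probability $2^{-\ell}$. If no such pair agrees and the panel contains $j$ hammers, then $E\le j^2\,\mathbb I[j\ge2]$. In every case $E\le b^2$. Hence, for $s\in\{2,2p\}$,

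$$\mathbb EE^s\le\sum_{j\ge2}\frac{j^{2s}(b\gamma)^j}{j!}+b^22^{-\ell}b^{4p}\le(b\gamma)^2(Cp^2)^s .$$

We used $\sum_jj^{2s}/j!\le e(2s)^{2s}$, $b\le2^p$ and $\ell=6p^2$.

Let $u$ be $w$ or a unit vector orthogonal to $w$. Put $\delta_u=1$ in the first case and $\delta_u=k^{-1/2}$ in the second. By Minkowski's inequality, conditionally on the skills and agreements, the sum of $e_a\langle T_a,u\rangle$ over a panel has $s$-th absolute moment at most $(b\gamma)^2(Cp^{5/2}\delta_u)^s$.

Rosenthal's inequality for independent centered variables $\xi_i$ and $s\ge2$ states that

$$\Big\|\sum\xi_i\Big\|_{L^s}\le Cs\Big[\big(\sum\mathbb E\xi_i^2\big)^{1/2}+\big(\sum\mathbb E|\xi_i|^s\big)^{1/s}\Big].$$

Applying it to the $M/b$ panels gives

$$\|\langle v-w,u\rangle\|_{L^{2p}}\le Cp^{7/2}\delta_u/\sqrt{n_*}.$$

If $b=1$, the same bound follows directly from Rosenthal's inequality for $v=\sum_aT_a/(M\gamma)$, with $n_*=M\gamma^2$. Summing squares over an orthonormal basis of $w^\perp$, we conclude that

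$$\|\langle v,w\rangle-1\|_{L^{2p}}\le C\zeta p^{-3/2},\qquad\big\|\,\|v_\perp\|\,\big\|_{L^{2p}}\le C\zeta\sqrt k\,p^{-3/2}.$$

**Amplify.** For a worker of the second group with given skill $\theta\in\{0,1\}$,

$$\|\langle v,T_a\rangle-\theta\|_{L^{2p}}\le\|\langle v,w\rangle-1\|_{L^{2p}}+C\sqrt{p/k}\,\big\|\,\|v\|\,\big\|_{L^{2p}}\le C\zeta/p .$$

For a hammer, the binomial expansion gives $\|\langle v,T_a\rangle^p-1\|_{L^2}\le e^{C\zeta}-1$. For a spammer, $\mathbb E\langle v,T_a\rangle^{2p}\le(C\zeta/p)^{2p}\le\gamma$. Averaging over the skill, $\mathbb E\langle v,T_a\rangle^{2p}\le C\gamma$.

Now $\mathbb E[\hat w\mid v]=\mathbb E[\langle v,T_a\rangle^p\mid v,\theta_a=1]\,w$, and $\mathbb E[\|T_a'\|^2\mid\theta_a]\le Cd/k$. Taking $M'=\lceil d/(\zeta^2\gamma k)\rceil$, the bias–variance decomposition given $v$ yields

$$\mathbb E\|\hat w-w\|^2\le C\zeta^2+\frac{Cd}{\gamma M'k}\le\frac1{100}$$

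for small $\zeta$.

Each $e_a$ has degree at most $2\ell$ in the labels. Therefore $g=\sqrt{2/\pi}\,\langle\hat w,X_0\rangle$ has degree at most $p(2\ell+2)+1=O(p^3)$. Its squared error is

$$1-\tfrac2\pi+\tfrac2\pi\,\mathbb E\|\hat w-w\|^2\le\tfrac12 .$$

**Clean.** With probability at least $0.96$ we have $\|\hat w-w\|\le1/2$, and then $\hat w$ has error at most $1/6$. Take $M''=\lceil Cd\log(1/\varepsilon)/(\gamma\varepsilon k)\rceil$. By Hoeffding's inequality, each worker of the third group is misjudged with probability at most $e^{-k/18}$. Each of the following events thus fails with probability at most $0.01$:

- The workers kept are exactly the hammers.
- The group contains at least $\gamma M''/2$ hammers.
- Given that many hammers, every halfspace consistent with their labels has error at most $\varepsilon$, by (8).

Finally, $b\ge\min\{1/(2\gamma),(1+k\rho)/(2\ell)\}$. So

$$Mk\le\frac{Cp^{10}d}{kb\gamma^2}\le Cp^{12}\Big(\frac d\gamma+\frac d{\gamma^2k(1+k\rho)}\Big).$$

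Adding $M'k$ and $M''k$ gives the stated budget. ∎

### C.2 Proof of Proposition 4.3

For the upper bound, take $M=\lceil Cd\log(2/\gamma)/(\gamma k)\rceil$ workers with disjoint examples. Choose a halfspace that matches all $k$ labels of as many workers as possible. With probability at least $0.99$, the number $n$ of hammers is at least $\gamma M/2$.

Halfspaces induce at most $(eMk/d)^d\le2^{kn/8}$ labelings of the examples. A fixed labeling matches at least $n/2$ spammers with probability at most $(M2^{-k})^{n/2}\le2^{-kn/4}$. Since $w$ matches all $n$ hammers, the chosen halfspace matches at least $n/2$ hammers with probability $1-o(1)$.

Apply (8) with error $1/6$ to each of the at most $2^n$ sets of $\lceil n/2\rceil$ hammers. Each application fails with probability at most $2^{-kn/48}$. The chosen halfspace therefore has error at most $1/6$ with probability $0.99-o(1)$. The cleaning step of Algorithm 2 finishes the proof.

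For the lower bound we use the counting argument of Long (1995), with $w$ uniform. Let $s=\lfloor d/(100\varepsilon)\rfloor$. If $\gamma N\le s/10$, then with probability at least $0.9$ the hammers label at most $s$ examples. Fix the examples, the skills, the spammers' labels and the learner's randomness. The learner then has at most $(es/d)^d$ possible outputs.

The vectors $w$ for which a given output has error at most $\varepsilon$ lie in a cap of angle $2\pi\varepsilon$. This cap has measure at most $(2\pi\varepsilon)^{d-1}$. The assumption on $k$ implies $1/\varepsilon\le2^d$, so the success probability is at most

$$0.1+\frac{(2\pi e/100)^d}{2\pi\varepsilon}=0.1+o(1).\qquad∎$$

## D Proof of Theorem 4.4

(a) Define $\eta$ by $(1-\eta)^k=\gamma+(1-\gamma)2^{-k}$. For fixed $\gamma$, this gives $\eta=\Theta(1/k)$. Group the LPN samples into batches $(A,As+\xi)$ of size $k$. For each batch, draw a uniform invertible $U\in\mathbb F_2^{k\times k}$ and output

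$$(UA,\ UAs+U\xi).$$

The matrix $UA$ is uniform and independent of $(U,\xi)$. The noise $U\xi$ is zero with probability $(1-\eta)^k$, and is otherwise uniform among nonzero vectors. This is exactly the noise law of one worker from the hammer–spammer crowd.

Run the learner on these workers to obtain an efficiently computable predictor $f$ with error at most $1/5$. Let $u_i$ be the $i$-th basis vector. For uniform $x$, the value $f(x)+f(x+u_i)$ equals $s_i$ with probability at least $3/5$. Majority votes recover $s$.

(b) Take $\lceil Cd/(\gamma^2k)\rceil$ pairs of workers, and let each pair share $\lceil2\log_2d\rceil$ examples. A pair that contains a spammer agrees on all of them with probability at most $d^{-2}$. With probability $1-o(1)$, the agreeing pairs are therefore exactly the pairs of hammers, and they label at least $2d$ distinct examples. These examples span $\mathbb F_2^d$ with probability $1-o(1)$, and Gaussian elimination returns $s$. ∎
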